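\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\prooflink}[1]{\unskip\hfill\hyperref[#1]{\textnormal{$\blacktriangleright$}}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\rep}{\operatorname{rep}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\se}{{\rm se}}
\newcommand{\tm}{{\rm tm}}

\title{How Smooth Can an Exact Dual Be?\\Locality Bounds and Row Temperatures for\\Entropy-Regularized Linear Programs}
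\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An entropy-regularized linear program has a sum-exp dual, which is separable but not globally smooth,
and a log-sum-exp dual, which is smooth but couples all the data. We ask how smooth an
\emph{arbitrary} exact dual can be at a given cost. If cost is the data on which a row depends, the
trade is forced. On $N\times N$ transport, that amount of data, multiplied by one plus the ratio of
global curvature to the sum-exp curvature at the solution, is $\Omega(N^2/\log N)$ for every exact
dual, and an explicit family attains $N^2$ along the whole curve. If cost is the number of passes
over the matrix, the trade nearly disappears. For nonnegative constraint matrices we construct a
third exact dual, in which every row has its own temperature. It coincides with the sum-exp dual near
the solution. Its curvature is globally within a factor $\log d+3$ of the curvature there, where $d$
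is the largest row degree, and its gradient takes polylogarithmically many passes. The corresponding
factor for log-sum-exp on transport is of order $N$.
\end{abstract}

\section{Introduction}
Consider the entropy-regularized linear program
\begin{equation}\label{eq:primal}
\min_{x\ge0}\Bigl\{\ip cx+\gamma\sum_jx_j(\log x_j-1):\ Ax=b\Bigr\},\qquad A\in\R^{m\times n},
\end{equation}
whose constraints imply $\one^\top x=1$. In terms of the logits $w=(A^\top\lambda-c)/\gamma$, its
familiar duals have the form
\begin{equation}\label{eq:dual}
\phi(\lambda)=-\ip b\lambda+\gamma\,\Phi(w).
\end{equation}
The sum-exp (SE) dual has $\Phi=\sum_je^{w_j}$. Retaining the redundant mass equation gives the
log-sum-exp (LSE) dual, with $\Phi=1+\log\sum_je^{w_j}$.

\paragraph{Two duals out of many.}
\citet{podlipnova2026} set these two against each other. A partial derivative of SE reads one row of
the data, but its curvature is unbounded. LSE has bounded curvature, but each partial derivative
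depends on all the data. They choose SE and control its curvature by the optimality gap, so that the
leading term of their accelerated method involves only the curvature at the solution.

The mass equation, however, is only one of many redundant constraints. Every convex inequality valid
on the feasible set can be retained or penalized, and each choice gives another exact dual. Is the
conflict between smoothness and separability a property of these two formulas, or of all exact duals?

\paragraph{Why the constant matters.}
Having \emph{some} global bound is easy: retaining the redundant bounds $x_j\le1$ gives a dual that is
both smooth and separable. What matters is the size of the bound. On $N\times N$ transport with uniform
marginals, the coordinate curvature of SE at the solution is $1/(N\gamma)$. The global coordinate
constant of LSE is $1/(4\gamma)$, and so is that of the semi-dual \citep{genevay2016}. This factor of
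order $N$ is the source of the extra $\sqrt N$ in accelerated methods based on smoothing
\citep{nesterov2005,dvurechensky2018,guminov2021}.

The known first-order remedies replace the method. They truncate gradients inside a box
\citep{allenzhu2019,allenzhu2017}, use area convexity \citep{jambulapati2019}, or let the constants
depend on the gap \citep{lobanov2026,podlipnova2026}. The augmented Lagrangian
\citep{rockafellar1976} does give a dual with the right constant, but its gradient is defined by a
subproblem whose conditioning deteriorates with the size of the logits, hence with $1/\gamma$.

\paragraph{Contributions.}
First, we prove that the conflict is real for sparse data access. Theorem~\ref{thm:trade} gives a
trade-off between locality and curvature that holds for every exact dual of transport and is tight up
to one logarithm. It implies that global smoothness costs a factor $\Omega(\sqrt{N/\log N})$ in the
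work accounting of \citet{podlipnova2026}, whichever dual is used. For incidence matrices with uniform
right-hand side, Theorem~\ref{thm:cover} identifies the best curvature of a faithful sum of convex
factors with a hypergraph partitioning parameter.

Second, we show that the conflict nearly vanishes for full gradients. The \emph{tempered dual} of
Section~\ref{sec:tempered} satisfies
\begin{equation}\label{eq:intro}
0\preceq\nabla^2\phi_\tm(\lambda)\preceq\frac{\log d+3}{\gamma}\,\Diag(b)
\qquad\text{for almost every }\lambda,
\end{equation}
where $A\ge0$ has unit column sums and at most $d$ nonzeros per row. Its gradient takes a number of
passes that is polylogarithmic in all parameters, including $1/\gamma$. To our knowledge, no exact
dual with a near-linear-time gradient was known to reduce the factor $N$ above.

\section{Exact duals}\label{sec:duals}
Throughout, $A$ has no zero row and \eqref{eq:primal} has a positive feasible point. We write $a_j$
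for column $j$, $A_i\in\R^n$ for row $i$, $x(\lambda)=e^{w}$ for the SE response, $F=\phi_\se-\phi_\se^\star$
for the SE gap, and $H^\star$ for the SE Hessian at a minimizer $\lambda^\star$.

\begin{definition}\label{def:exact}
A convex function $\Phi:\R^n\to\R$, which may depend on $A$ and $b$ but not on $c$, is \emph{exact} if
\[
\Phi(\log x)=1\quad\text{and}\quad x\in\partial\Phi(\log x)\qquad\text{for every }x>0\text{ with }Ax=b.
\]
It is \emph{faithful} if $\Phi(w)=\sum_je^{w_j}$ whenever $Ae^w\le b$.
\end{definition}

Exactness says that, for every cost, $\lambda^\star$ also minimizes \eqref{eq:dual}, with the same value
and the same primal response. It covers every Lagrangian dual obtained by retaining or penalizing
redundant convex constraints. Indeed, such a $\Phi$ lies below $\sum_je^{w_j}$ and above the tangent
planes of that function at the points $\log x$ with $x$ feasible. For $A\ge0$, a faithful $\Phi$ is
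exact: apply the definition at $(1-s)x$ and let $s\downarrow0$.

Now let $A$ be a $0/1$ matrix, so that $H^\star_{ii}=b_i/\gamma$ for every cost. We attach two numbers
to each row.

\paragraph{Inflation.}
The inflation $\varkappa_i\in[0,\infty]$ is the least constant such that, for every $w$, the function
$\theta\mapsto\Phi(w+\theta A_i)$ has a $\varkappa_ib_i$-Lipschitz derivative. Thus $\varkappa_iH^\star_{ii}$
is the global smoothness constant of \eqref{eq:dual} in coordinate $i$.

\paragraph{Reach.}
Distinct columns $j,j'$ are \emph{coupled} unless the mixed difference
\[
\Phi(w+se_j+s'e_{j'})-\Phi(w+se_j)-\Phi(w+s'e_{j'})+\Phi(w)
\]
vanishes identically. For differentiable $\Phi$ this means that the response $\partial_j\Phi$ depends on
$w_{j'}$. The reach $R_i$ is the number of columns that lie in row $i$ or are coupled to a column of
row $i$. It counts the logits on which the response along that row depends. For SE it is $\nnz(A_i)$.

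\paragraph{Capped duals.}
For a set $S$ of columns, retain the constraints $Ax\le b$ inside $S$ only:
\[
\Phi_S(w)=\max\Bigl\{\sum_{j\in S}x_j(w_j+1-\log x_j):\ x\in\R_+^S,\ \sum_{j\in S}a_jx_j\le b\Bigr\}.
\]
A \emph{fractional partition} is a family of weights $y_S\ge0$ with $\sum_{S\ni j}y_S=1$ for every $j$.
Its \emph{replication number} at row $i$ is $\rep_i(y)=\sum_{S\text{ meets row }i}y_S$. For an ordinary
partition this is the number of parts that meet the row.

\begin{proposition}[Capped duals]\label{prop:cap}
For every fractional partition $y$, the function $\sum_Sy_S\Phi_S$ is faithful and has
$\varkappa_i\le\rep_i(y)$. \prooflink{app:cap}
\end{proposition}

\begin{table}[t]
\centering\small
\caption{Exact duals of uniform $N\times N$ transport. Entries bound the worst row. A pass costs
$O(\nnz(A))$ operations.}
\label{tab:duals}
\begin{tabular}{@{}llll@{}}
\toprule
Dual & Reach & Inflation & Cost of a full gradient\\
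\midrule
SE & $N$ & $\infty$ & $O(1)$ passes\\
LSE, semi-dual & $N^2$ & $N/4$ & $O(1)$ passes\\
Capped, single entries & $N$ & $N$ & $O(1)$ passes\\
Capped, $k\times k$ tiles & $Nk$ & $N/k$ & one subproblem per tile\\
Tempered (Section~\ref{sec:tempered}) & $N^2$ & $2\log N+6$ & polylogarithmically many passes\\
\bottomrule
\end{tabular}
\end{table}

\section{The price of locality}\label{sec:lower}
\subsection{Transport}
Here the columns are the entries of an $N\times N$ plan, the rows are $N$ sources and $N$ targets, and
$b=\one/N$. The next theorem says that locality on one side is paid for by curvature on the other.

\begin{theorem}[Reach--inflation trade-off]\label{thm:trade}
Let $N\ge4$ be even and $h=2\log N+2$. For every exact $\Phi$, every set $U$ of sources and every set
$V$ of targets, both of positive even size,
\begin{equation}\label{eq:trade}
\Bigl(\frac1{|U|}\sum_{i\in U}R_i\Bigr)\Bigl(\frac1{|V|}\sum_{i\in V}(1+h\varkappa_i)\Bigr)\ \ge\ \frac{|U|\,|V|}{16}.
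\end{equation}
The same holds with sources and targets exchanged. \prooflink{app:trade}
\end{theorem}

\noindent For $|U|=|V|=N$ the right side is $N^2/16$. For every divisor $k$ of $N$, the partition into
$k\times k$ tiles gives $R_i\varkappa_i\le N^2$ by Proposition~\ref{prop:cap}, so the bound is tight up
to a factor $O(\log N)$ (Table~\ref{tab:duals}).

The proof perturbs the logits along two targets. Exactness forces $\Phi$ to react to each large logit,
since any one of them might carry a whole marginal. Reactions to uncoupled logits add up. But the
perturbed point is only two coordinate moves away from a dual solution, so smoothness limits the total.

With square-root sampling \citep{allenzhu2016}, a row contributes its access cost times the square root
of its curvature to the work bound. The theorem controls this sum even when the rows are very unequal.

\begin{corollary}[Weighted work]\label{cor:work}
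If $8$ divides $N$, every exact $\Phi$ satisfies
$\sum_iR_i\sqrt{1+h\varkappa_i}\ge N^{5/2}/32$. \prooflink{app:trade}
\end{corollary}

\noindent In these units the leading coefficient $S_0$ of \citet{podlipnova2026} is $\Theta(N^2)$. No
globally smooth dual that agrees with SE near the solution comes within a factor $o(\sqrt{N/\log N})$
of it. Up to $O(\sqrt{\log N})$, the best such dual simply caps each entry.

\subsection{General incidence matrices}
For faithful duals that are partially separable in the usual sense, the capped construction is
essentially optimal, row by row.

\begin{theorem}[Capped duals are optimal]\label{thm:cover}
Let $A$ be a $0/1$ matrix with at most $d\ge2$ ones per row, and let $b=\beta\one$. Let
$\Phi=\sum_T\Psi_T$ be faithful, where the sum is finite and each $\Psi_T$ is convex and depends only on
the logits in the set $T$. Then there is a fractional partition $y$, supported on subsets of the sets
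$T$, with
\[
\rep_i(y)\le8+32\,\varkappa_i\log d\qquad\text{for every row }i.
\]
\prooflink{app:cover}
\end{theorem}

\noindent Together with Proposition~\ref{prop:cap}, this reduces the design of such duals to partitioning
the columns. On dense transport, a set of $s$ entries meets at least $2\sqrt s$ rows. Factors of size at
most $g$ therefore have mean replication at least $N/\sqrt g$, which square tiles attain. For transport
on a $d$-regular graph of girth larger than $g$, every set of at most $g$ edges is a forest, so the mean
replication is at least $d/2$. On such a graph, factors of size $g$ improve on single entries by at
most $O(\log d)$.

\section{The tempered dual}\label{sec:tempered}
Large reach need not make a gradient expensive. LSE has full reach, but it is the minimum of a
separable function over one extra scalar. We now minimize over one extra scalar per row.

Let $A\ge0$ have unit column sums and at most $d\ge2$ nonzeros per row. Then $b>0$ and $\one^\top b=1$.
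For transport this means halving $A$ and $b$. Any nonnegative system can be brought to this form, with
$d\le n$: scale it until the column sums are at most one, and append the redundant row
$\one^\top-\one^\top A$ if it is nonzero. Put
\[
\|v\|_b^2=\sum_ib_iv_i^2,\qquad \|g\|_*^2=\sum_i\frac{g_i^2}{b_i},\qquad
u_j=\frac1d\min_{i:A_{ij}>0}\frac{b_i}{A_{ij}} .
\]
In the norm $\|\cdot\|_b$ the curvature at the solution is exactly $1/\gamma$, since
$H^\star\preceq\Diag(b)/\gamma$ with equality in the direction $\one$. Also $Au\le b$, and every feasible
$x$ satisfies $x\le du$. The following row-wise entropy constraints are therefore redundant:
\begin{equation}\label{eq:redundant}
\sum_jA_{ij}\Bigl(x_j\log\frac{x_j}{u_j}-x_j+u_j\Bigr)\le b_i\log d .
\end{equation}

\subsection{Global curvature}
The multiplier of an entropy constraint acts as a temperature. Fix $K\ge1+\log d$. For row temperatures
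$t\ge\one$, define
\[
\tau_j=a_j^\top t,\qquad \zeta_j=\frac{w_j-\log u_j}{\tau_j},\qquad \tilde x_j=u_je^{\zeta_j},
\]
and set
\begin{equation}\label{eq:tempered}
\Phi_\tm(w)=\min_{t\ge\one}G(w,t),\qquad
G(w,t)=\sum_ju_j\bigl[\tau_j(e^{\zeta_j}-1)+1\bigr]+\frac K2\sum_ib_i(t_i^2-1).
\end{equation}
The function $G$ is separable with the sparsity pattern of $A$, and $G(w,\one)=\sum_je^{w_j}$. Let
$t^\star$ be the minimizer in \eqref{eq:tempered}, and let $\phi_\tm$ be the dual \eqref{eq:dual} built
from $\Phi_\tm$.

\begin{theorem}[Global smoothness]\label{thm:smooth}
The function $\Phi_\tm$ is convex, differentiable and faithful. We have $\phi_\tm\le\phi_\se$, with
equality in a neighbourhood of every SE minimizer. The gradient is $\nabla\phi_\tm(\lambda)=A\tilde x-b$,
evaluated at $t^\star$, and
\[
\|\nabla\phi_\tm(\lambda)-\nabla\phi_\tm(\lambda')\|_*\le\frac{K+2}{\gamma}\,\|\lambda-\lambda'\|_b
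\qquad\text{for all }\lambda,\lambda'.
\]
\prooflink{app:smooth}
\end{theorem}

\noindent The choice $K=1+\log d$ gives \eqref{eq:intro}. An overloaded row heats up until its load
$(A\tilde x)_i$ is at most $(K+2)b_it_i$. Curvature is load divided by temperature, so $t_i$ cancels.

Row-wise entropy constraints and responses of this shape appear in the work of
\citet{vanassel2023a,vanassel2023b}. There the constraints are meant to be active and to change the
solution. Here they are inactive at the solution and alter only the geometry away from it.

\subsection{Computing the temperatures}
Let $\ell(\zeta)=\zeta e^\zeta-e^\zeta+1\ge0$ and $E_i(t)=\sum_jA_{ij}u_j\ell(\zeta_j)$. Thus $E_i$ is the
left side of \eqref{eq:redundant} at $\tilde x$, and $\partial G/\partial t_i=Kb_it_i-E_i(t)$. Let
$\alpha$ be the smallest nonzero entry of $A$, and put
\begin{equation}\label{eq:range}
W=\max\Bigl\{1,\ \max_j\,(w_j-\log u_j)\Bigr\},\qquad \Lambda=2\log\frac{KdW}{\alpha}+8 .
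\end{equation}

\begin{algorithm}[t]
\caption{Gradient of the tempered dual}
\label{alg:temp}
\begin{algorithmic}[1]
\Require logits $w$; number of iterations $k$.
\State $t\gets W\one$; \ $\eta\gets1/(24\Lambda^2)$
\For{$k$ iterations}
\State $t_i\gets\max\{1,\ (1-\eta)t_i+\eta E_i(t)/(Kb_i)\}$ for all $i$ at once
\EndFor
\State \Return $t$ and $\tilde g=A\tilde x-b$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Polylogarithmic evaluation]\label{thm:eval}
For $\xi\in(0,1)$, after $k=O\bigl(\Lambda^3+\Lambda^2\log\frac1{\xi b_{\min}}\bigr)$ iterations,
Algorithm~\ref{alg:temp} returns $t$ and $\tilde g$ with
\[
\|t-t^\star\|_\infty\le\xi,\qquad|\tilde g_i-\partial_i\phi_\tm(\lambda)|\le\xi b_i\quad\text{for all }i.
\]
Each iteration uses one product with $A^\top$ and one with $A$. At $t^\star$ we have $\zeta_j\le\Lambda$ for
all $j$. \prooflink{app:eval}
\end{theorem}

\noindent The form of the constraints matters here. A quadratic penalty on $Ax\le b$ acts by
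\emph{subtracting} prices from the logits, and prices of size $W$ must then be resolved to additive
accuracy one. Temperatures \emph{divide} the logits, so relative accuracy $1/\Lambda$ determines the
large responses up to a constant factor. The condition number along the iteration is $O(\Lambda^2)$.

\subsection{Returning to the SE dual}
Any method for smooth convex minimization can now be run on $\phi_\tm$. Its output is converted to an
ordinary multiplier by lowering the rows that are still hot.

\begin{lemma}[Cooling]\label{lem:cool}
For any $\lambda$, let $\widehat\lambda=\lambda-\gamma\Lambda(t^\star-\one)$ and $g=\nabla\phi_\tm(\lambda)$. Then
\[
F(\widehat\lambda)\le(\Lambda+1)\bigl(\phi_\tm(\lambda)-\phi_\se^\star\bigr).
\]
If $K\ge1+2\log\frac{2d}{\alpha b_{\min}}$, then also
$\|Ax(\widehat\lambda)-b\|_1\le\|g\|_*+8\Lambda^2\|g\|_*^2$. \prooflink{app:rates}
\end{lemma}

\begin{corollary}[Dimension-free rates]\label{cor:rates}
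Let $z$ be a starting point, $r\ge\|z-\lambda^\star\|_b$ and $\bar\Delta\ge F(z)$. A deterministic method
finds $\widehat\lambda$ with $\|Ax(\widehat\lambda)-b\|_1\le\eps_{\rm p}\le1$ in
\begin{equation}\label{eq:rates}
\widetilde O\left(1+\min\left\{\sqrt{\frac r{\gamma\eps_{\rm p}}},\ \frac1{\eps_{\rm p}}\sqrt{\frac{\bar\Delta}\gamma}\right\}\right)
\end{equation}
passes. Each of the two bounds needs only its own input. The target $F(\widehat\lambda)\le\eps$ takes
$\widetilde O(1+r/\sqrt{\gamma\eps})$ passes. The hidden factors are polylogarithmic in $d$, $1/\alpha$,
$1/b_{\min}$, the value of $W$ at $z$, the inverse target ($1/\eps_{\rm p}$ or $\gamma/\eps$) and the
displayed bound. \prooflink{app:rates}
\end{corollary}

The two terms of \eqref{eq:rates} are the square roots of the two standard bounds for Sinkhorn's
algorithm \citep{dvurechensky2018,altschuler2017}, with a weighted Euclidean radius in place of a
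uniform one, and they hold for general nonnegative matrices. For matrix scaling, the first-order method
of \citet{allenzhu2017} has dependence $\eps_{\rm p}^{-2/3}$, after a warm-up that is linear in the uniform
radius. The residual bound of \citet{podlipnova2026}, stated in $\ell_2$, has dependence $\eps_{\rm p}^{-1}$.

\section{Discussion and limitations}
For a row evaluated in isolation, smoothness and separability trade against each other among all exact
duals. For a full gradient, nearly optimal smoothness costs only logarithmic factors. The following
points limit these conclusions.

\emph{Access model.} Reach counts the logits on which a response may depend. Theorem~\ref{thm:trade} is
not a running-time bound for algorithms that read adaptively or maintain state, as
\citet{pasechnyuk2021} do for the LSE normalizer. Theorem~\ref{thm:cover} assumes faithfulness and convex
factors; Theorem~\ref{thm:trade} needs neither.

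\emph{Scope of the rates.} The tempered dual is built for nonnegative matrices and supports full
gradients only. On balanced incidence matrices with $s$ ones per column, it forgoes the factor $\sqrt s$
that coordinate steps gain in the leading term. For transport itself, graph algorithms reach high
accuracy in almost-linear sequential time \citep{chen2022}, and Corollary~\ref{cor:rates} does not compete
with them.

\emph{Constants.} All results assume exact arithmetic, and we report no experiments. The step size of
Algorithm~\ref{alg:temp} is conservative. We do not know the least number of passes that permits
polylogarithmic inflation.

\appendix

\section{Capped duals}\label{app:cap}
\paragraph{Proof of Proposition~\ref{prop:cap}.}
If $Ae^w\le b$, the unconstrained maximizer $(e^{w_j})_{j\in S}$ is admissible. Hence
$\Phi_S(w)=\sum_{j\in S}e^{w_j}$, and summing with the weights $y_S$ gives faithfulness.

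For general $w$, the maximizer is unique and equals $\nabla\Phi_S(w)$. It is positive on $S$, because the
entropy has infinite slope at zero and small positive vectors are admissible. Let $x,x'$ be the
maximizers at $w$ and $w+\theta A_i$, and put $\Delta=\ip{A_i}{x'-x}$. Adding their optimality conditions gives
\[
\theta\Delta\ge\sum_{j\in S}(x'_j-x_j)(\log x'_j-\log x_j)
\ge\sum_{j\in S}A_{ij}\frac{2(x'_j-x_j)^2}{x_j+x'_j}\ge\frac{\Delta^2}{b_i}.
\]
The second step compares the logarithmic and arithmetic means. The third is Cauchy--Schwarz with
$\ip{A_i}{x+x'}\le2b_i$. Thus $\Phi_S$ contributes at most $1$ to $\varkappa_i$, and nothing if $S$ misses
row $i$. \qed

\section{Lower bounds}
\subsection{Proof of Theorem~\ref{thm:trade} and Corollary~\ref{cor:work}}\label{app:trade}
We may assume that $\varkappa_i<\infty$ on $V$. Split the sources into pairs and the targets into pairs,
so that $U$ and $V$ are unions of pairs. A source pair $I$ and a target pair $J$ determine a $2\times2$
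\emph{cell} $C=(I,J)$. Let $v_C\in\R^n$ equal
$\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ on $C$ and zero elsewhere. Let $w^0$ be the
logarithm of the uniform plan, and put $D(v)=\Phi(w^0+v)-1$. Then $D$ is convex and $D(0)=0$.

\paragraph{One cell.}
Exactness gives $\Phi(w)\ge1+\ip x{w-\log x}$ for every positive feasible $x$, and by continuity for every
feasible $x$. Choose $x$ with mass $1/N$ on each of the two entries where $v_C=1$, and with mass
$1/(N(N-2))$ on each entry whose source is outside $I$ and whose target is outside $J$. Then
\begin{equation}\label{eq:onecell}
D(hv_C)\ge\frac{2h}N-\frac2N\log N-\frac{N-2}N\log\frac N{N-2}\ge\frac hN .
\end{equation}

\paragraph{All cells of a target pair.}
Fix $J=\{i,i'\}\subseteq V$ and a sign $\sigma_C$ for each of the $N/2$ cells of $J$. Put
$v=h\sum_C\sigma_Cv_C$ and $\theta=\log\cosh h\le h$, and define $x$ by
\[
\log x=w^0+v-\theta(A_i+A_{i'}).
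\]
In each cell of $J$, both rows and both columns of $x$ sum to $2/N^2$. Elsewhere $x$ is uniform. So $x$ is
feasible. By convexity, exactness and the definition of inflation,
\begin{equation}\label{eq:strip}
\begin{aligned}
D(v)&\le\tfrac12\Phi(\log x+2\theta A_i)+\tfrac12\Phi(\log x+2\theta A_{i'})-1\\
&\le\frac{2\theta+(\varkappa_i+\varkappa_{i'})\theta^2}N\le\frac hN\,k_J,
\qquad k_J:=2+h(\varkappa_i+\varkappa_{i'}).
\end{aligned}
\end{equation}
By convexity, the bound persists for all $\sigma_C\in[-1,1]$.

\paragraph{Counting couplings.}
Call two cells coupled if they contain coupled columns. Mixed differences between uncoupled sets of
columns vanish, by telescoping. Hence $D(h\sum_{C\in\mathcal I}v_C)=\sum_{C\in\mathcal I}D(hv_C)$ for every
family $\mathcal I$ of pairwise uncoupled cells of $J$. Now \eqref{eq:onecell} and \eqref{eq:strip} give
$|\mathcal I|\le k_J$.

Consider the coupling graph on the $|U|/2$ cells $(I,J)$ with $I\subseteq U$, and let $n_{I,J}$ be one plus
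the degree of $(I,J)$. In a random ordering, the cells that precede all their neighbours are pairwise
uncoupled (the Caro--Wei argument). Therefore
\[
k_J\ge\sum_{I\subseteq U}\frac1{n_{I,J}}\ge\frac{(|U|/2)^2}{\sum_{I\subseteq U}n_{I,J}} .
\]
Each cell counted by $n_{I,J}$ contains a column within the reach of one of the two sources in $I$. Cells
belonging to different $J$ are disjoint. Thus
\[
\sum_{i\in U}R_i\ge\sum_{J\subseteq V}\sum_{I\subseteq U}n_{I,J}
\ge\frac{|U|^2}4\sum_{J\subseteq V}\frac1{k_J}
\ge\frac{|U|^2|V|^2}{16\sum_{i\in V}(1+h\varkappa_i)},
\]
which is \eqref{eq:trade}. \qed

\paragraph{The weighted sum.}
Put $k_i=1+h\varkappa_i$ and write $\sum_iR_i\sqrt{k_i}=NB$, assuming the sum is finite. On each side,
choose $N/2$ rows with $R_i\sqrt{k_i}\le2B$. Let $k_{\rm s}$ and $k_{\rm t}$ be medians of $k_i$ over the
chosen sources and targets. By symmetry assume $k_{\rm t}\le k_{\rm s}$. Since $R_i\ge N$, we have
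$\sqrt{k_{\rm t}}\le2B/N$.

Let $U$ consist of $N/4$ chosen sources with $k_i\ge k_{\rm s}$, and $V$ of $N/4$ chosen targets with
$k_i\le k_{\rm t}$. Then \eqref{eq:trade} gives
\[
\frac{N^2}{256}\le\frac{2B}{\sqrt{k_{\rm s}}}\,k_{\rm t}\le2B\sqrt{k_{\rm t}}\le\frac{4B^2}N ,
\]
so $B\ge N^{3/2}/32$. \qed

\subsection{Proof of Theorem~\ref{thm:cover}}\label{app:cover}
Put $x^0=\frac\beta{2d}\one$, $w^0=\log x^0$ and $h=4\log d$. Faithfulness gives $\nabla\Phi(w^0)=x^0$. Choose
$p_T\in\partial\Psi_T(w^0)$; these sum to $x^0$. Define
\[
D_T(v)=\Psi_T(w^0+v)-\Psi_T(w^0)-\ip{p_T}v\ge0,\qquad D=\sum_TD_T .
\]
The point $w^0+e_j\log d$ still satisfies $Ae^w<b$, and its $j$th response is $\beta/2$. The tangent plane
there gives
\begin{equation}\label{eq:onecolumn}
D(he_j)\ge\frac\beta2(h-\log d)-\frac{\beta h}{2d}\ge\frac{\beta h}8 .
\end{equation}

Fix a row $i$, and let $v=h\sum_jA_{ij}\sigma_je_j$ with independent uniform signs $\sigma_j$. The point
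$w'=w^0+v-hA_i$ satisfies $w'\le w^0$. So $\Phi(w')\le\Phi(w^0)$, and the derivative of $\Phi$ at $w'$
along $A_i$ is at most $\beta/2$. Since $\E v=0$,
\[
\E D(v)\le\frac{\beta h}2\,(1+\varkappa_ih).
\]
For each $j$ in row $i$, conditioning on $\sigma_j=1$ and applying Jensen's inequality gives
$\E D_T(v)\ge\frac12D_T(he_j)$. Therefore
\begin{equation}\label{eq:row}
\sum_T\ \max_{j:A_{ij}=1}D_T(he_j)\le\beta h\,(1+\varkappa_ih).
\end{equation}

Let $\pi_{Tj}=D_T(he_j)/D(he_j)$. These numbers vanish for $j\notin T$ and satisfy $\sum_T\pi_{Tj}=1$. For
nonempty $S$, let $y_S$ be the total length, summed over $T$, of the set of levels $s\in(0,1)$ at which
$\{j:\pi_{Tj}>s\}=S$. Then $\sum_{S\ni j}y_S=1$, and \eqref{eq:onecolumn} and \eqref{eq:row} give
\[
\rep_i(y)=\sum_T\ \max_{j:A_{ij}=1}\pi_{Tj}\le8(1+\varkappa_ih),
\]
as claimed. \qed

\section{Geometry and evaluation of the tempered dual}
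Rescaling $\lambda$ and $c$, we take $\gamma=1$ from here on. Write
$\mathcal L(\lambda,t)=-\ip b\lambda+G(A^\top\lambda-c,t)$.

\paragraph{Elementary inequalities.}
For every real $\zeta$,
\begin{equation}\label{eq:scalar}
e^\zeta\le\ell(\zeta)+2,\qquad \zeta\ell'(\zeta)=\zeta^2e^\zeta\le(\zeta_++2)\,\ell(\zeta).
\end{equation}
The first holds because $(\zeta-2)e^\zeta+1$ has minimum $1-e$. For $\zeta\le0$, the second follows from
$\ell(\zeta)=\zeta^2\int_0^1se^{s\zeta}ds\ge\zeta^2e^\zeta/2$. For $\zeta\ge0$, it reads
$(\zeta-2)e^\zeta+\zeta+2\ge0$, and this function is convex on $[0,\infty)$ with value and slope zero at
the origin.

The first inequality and $Au\le b$ give
\begin{equation}\label{eq:load}
(A\tilde x)_i\le E_i(t)+2b_i .
\end{equation}
Cauchy--Schwarz gives $(a_j^\top v)^2\le\tau_j\sum_iA_{ij}v_i^2/t_i$. So, for any weights $\omega\ge0$,
\begin{equation}\label{eq:cs}
\sum_j\frac{\omega_j}{\tau_j}\,a_ja_j^\top\preceq\Diag\Bigl(\frac{(A\omega)_i}{t_i}\Bigr).
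\end{equation}

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}
Up to a constant, each column term of $G$ is a perspective of a convex function. Thus $G$ is jointly
convex, and it is $K$-strongly convex in $t$ with respect to $\|\cdot\|_b$. Hence $\Phi_\tm$ is convex and
$t^\star$ is unique. It is characterized by
\begin{equation}\label{eq:kkt}
E_i(t^\star)\le Kb_it_i^\star,\qquad\text{with equality if }t_i^\star>1 .
\end{equation}
The smooth function $G(\cdot,t^\star)$ touches the convex function $\Phi_\tm$ from above at $w$. So
$\Phi_\tm$ is differentiable there, with gradient $\tilde x$.

Taking $t=\one$ gives $\phi_\tm\le\phi_\se$. If $x=e^w$ satisfies $Ax\le b$, then $x\le du$, and
\[
E_i(\one)\le b_i\log d-(Ax)_i+b_i<Kb_i .
\]
By \eqref{eq:kkt}, $t^\star=\one$ at $w$ and at all nearby points. This proves faithfulness and the local
equality.

By \eqref{eq:cs}, \eqref{eq:load}, \eqref{eq:kkt} and $t^\star\ge\one$,
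\[
\nabla^2_{\lambda\lambda}\mathcal L(\lambda,t^\star)=\sum_j\frac{\tilde x_j}{\tau_j}\,a_ja_j^\top
\preceq\Diag\Bigl(\frac{Kb_it_i^\star+2b_i}{t_i^\star}\Bigr)\preceq(K+2)\Diag(b).
\]
Since $\mathcal L(\cdot,t^\star)$ touches $\phi_\tm$ from above at $\lambda$, for all $\lambda$ and $v$,
\[
\limsup_{s\to0}\frac{\phi_\tm(\lambda+sv)+\phi_\tm(\lambda-sv)-2\phi_\tm(\lambda)}{s^2}\le(K+2)\|v\|_b^2 .
\]
By Schwarz's theorem, a continuous function of one variable is convex if its upper symmetric second
derivative is nonnegative everywhere. Hence $\frac{K+2}2\|\cdot\|_b^2-\phi_\tm$ is convex. For convex
$\phi_\tm$, this is equivalent to the stated Lipschitz bound. \qed

\subsection{Proof of Theorem~\ref{thm:eval}}\label{app:eval}
\paragraph{An invariant.}
Put $\varrho_i=E_i(t)/(Kb_it_i)$. We claim that every iterate satisfies
\begin{equation}\label{eq:invariant}
\varrho_i\le5\Lambda,\qquad t_i\le2W/\alpha\qquad\text{for all }i.
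\end{equation}
Initially $\zeta_j\le1$, so $\ell(\zeta_j)\le1$ and $E_i\le b_i$, and the claim holds.

Suppose that it holds at $t$. For a column $j$, apply \eqref{eq:load} to the row that attains the minimum
in the definition of $u_j$. With $Y=KdW/\alpha$,
\begin{equation}\label{eq:zeta}
e^{\zeta_j}\le d\,\frac{(A\tilde x)_i}{b_i}\le d\,(5\Lambda K+2)\,\frac{2W}\alpha\le14\Lambda Y\le e^\Lambda .
\end{equation}
The last step uses $e^{\Lambda/2}=e^4Y$ and $e^{\Lambda/2}\ge\Lambda/2$.

Let $t^+$ be the next iterate and let $t'$ lie on the segment $[t,t^+]$. Then $t'\ge(1-\eta)t$, so
$\zeta'_j=\theta_j\zeta_j$ with $0<\theta_j\le1/(1-\eta)\le2$. The function $\theta\mapsto\ell(\theta\zeta_j)$ is
nondecreasing. By \eqref{eq:scalar} and \eqref{eq:zeta}, its derivative in $\log\theta$ is at most
$3\Lambda$ times its value for $\theta\le2$. Therefore
\begin{equation}\label{eq:stable}
E_i(t')\le(1-\eta)^{-3\Lambda}E_i(t)\le(1+4\Lambda\eta)E_i(t).
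\end{equation}
Since $t_i^+\ge(1-\eta+\eta\varrho_i)t_i$, it follows that
\[
\varrho_i^+\le\frac{(1+4\Lambda\eta)\varrho_i}{1-\eta+\eta\varrho_i}
\le5\Lambda\,\frac{1+4\Lambda\eta}{1-\eta+5\Lambda\eta}\le5\Lambda .
\]
If $t_i\ge W/\alpha$, then $\zeta_j\le1$ throughout row $i$, so $\varrho_i\le1$ and $t_i^+\le t_i$. Otherwise
$t_i^+\le(1+5\Lambda\eta)t_i\le2W/\alpha$. This proves \eqref{eq:invariant}.

\paragraph{Linear convergence.}
On the same segment, \eqref{eq:scalar}, \eqref{eq:cs}, \eqref{eq:invariant} and \eqref{eq:stable} give
\begin{align*}
\nabla^2_{tt}G(w,t')&=\sum_j\frac{u_j(\zeta_j')^2e^{\zeta'_j}}{\tau'_j}\,a_ja_j^\top+K\Diag(b)\\
&\preceq\Bigl(15\Lambda^2\,\frac{1+4\Lambda\eta}{1-\eta}+1\Bigr)K\Diag(b)\preceq\frac K\eta\Diag(b).
\end{align*}
Write $G(t)$ for $G(w,t)$. The point $t^+$ minimizes the model
$G(t)+\ip{\nabla G(t)}{s-t}+\frac K{2\eta}\|s-t\|_b^2$ over $s\ge\one$, and the Hessian bound shows that
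$G(t^+)$ is at most this minimum. Taking $s=t+\eta(t^\star-t)$ and using strong convexity,
\[
G(t^+)\le G(t)+\eta\Bigl[\ip{\nabla G(t)}{t^\star-t}+\frac K2\|t^\star-t\|_b^2\Bigr]
\le G(t)-\eta\bigl(G(t)-G(t^\star)\bigr).
\]
At the start $0\le\partial_iG\le Kb_iW$, so the initial gap is at most $KW^2/2$. After $k$ iterations,
strong convexity gives
\[
\|t-t^\star\|_\infty\le We^{-\eta k/2}/\sqrt{b_{\min}} .
\]

\paragraph{The gradient error.}
By passing to the limit, \eqref{eq:zeta} also holds at $t^\star$. Each $\zeta_j$ is monotone in $\tau_j$, so
between $t$ and $t^\star$ we have
$|\partial\tilde x_j/\partial\tau_j|\le u_j|\zeta_j|e^{\zeta_j}\le u_j\Lambda e^\Lambda$. Using $Au\le b$,
\[
|\tilde g_i-\partial_i\phi_\tm(\lambda)|\le b_i\Lambda e^\Lambda\|t-t^\star\|_\infty .
\]
Since $\log W\le\Lambda$, the stated number of iterations suffices. \qed

\section{Cooling and the resulting rates}\label{app:rates}
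\paragraph{Proof of Lemma~\ref{lem:cool}: the gap.}
Write $t=t^\star$ and $\Theta=\ip b{t-\one}\le\frac12\sum_ib_i(t_i^2-1)$. Replace $K$ by $K-1\ge\log d$ in
$\mathcal L$. By \eqref{eq:redundant}, the resulting convex function is still minimized at
$(\lambda^\star,\one)$, with value $\phi_\se^\star$. Hence
\begin{equation}\label{eq:slack}
\Theta\le\phi_\tm(\lambda)-\phi_\se^\star .
\end{equation}
The response at $\widehat\lambda$ is
\begin{equation}\label{eq:cooled}
x_j(\widehat\lambda)=\tilde x_j\,e^{-(\Lambda-\zeta_j)(\tau_j-1)}\le\tilde x_j .
\end{equation}
The $j$th column term of $G$ is at least $\tilde x_j-u_j(\tau_j-1)$. Moreover
$\sum_ju_j(\tau_j-1)\le\Theta$, while the penalty in $G$ is at least $\Theta$. So $\sum_j\tilde x_j\le G(w,t)$,
and $\phi_\se(\widehat\lambda)\le\phi_\tm(\lambda)+\Lambda\Theta$. Now apply \eqref{eq:slack}.

\paragraph{Proof of Lemma~\ref{lem:cool}: the residual.}
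Put $y_i=(A\tilde x)_i/b_i$ and $\Gamma=d/(\alpha b_{\min})$. Since $u_j\ge b_{\min}/d$, every column of row
$i$ has $e^{\zeta_j}\le\Gamma y_i$. Also $u_j\ell(\zeta_j)\le\tilde x_j\zeta_j+u_j$. Thus $y_i\le2$ implies
\[
E_i(t)\le b_i\bigl(2\log(2\Gamma)+1\bigr)\le Kb_i ,
\]
and then $t_i=1$ by \eqref{eq:kkt}. So a row with $t_i>1$ has $y_i>2$. For such a row,
$Kt_i=E_i(t)/b_i\le\Lambda y_i+1$, which gives $t_i-1\le\Lambda y_i$.

By \eqref{eq:cooled} and $-\zeta e^\zeta\le1$,
\begin{align*}
\|\tilde x-x(\widehat\lambda)\|_1&\le\sum_j(\Lambda\tilde x_j+u_j)(\tau_j-1)
\le\sum_ib_i(t_i-1)(\Lambda y_i+1)\\
&\le2\Lambda^2\sum_{i:y_i>2}b_iy_i^2\le8\Lambda^2\sum_ib_i(y_i-1)^2=8\Lambda^2\|g\|_*^2 .
\end{align*}
The matrix $A$ does not increase $\ell_1$ norms, and $\|A\tilde x-b\|_1\le\|g\|_*$. \qed

\paragraph{Proof of Corollary~\ref{cor:rates}.}
Take $K=1+2\log(2\Gamma)$. For $\mu\in(0,1]$, the function $f=\phi_\tm+\frac\mu2\|\cdot-z\|_b^2$ is
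$\mu$-strongly convex and $L$-smooth with $L=K+3$. Let $\lambda_\mu$ be its minimizer. Comparing
$f(\lambda_\mu)$ with $f(\lambda^\star)$ and with $f(z)$ gives
\begin{equation}\label{eq:reg}
f(\lambda_\mu)-\phi_\se^\star\le\frac{\mu r^2}2,\qquad
\|\nabla\phi_\tm(\lambda_\mu)\|_*=\mu\|\lambda_\mu-z\|_b\le\min\bigl\{\mu r,\sqrt{2\mu\bar\Delta}\bigr\}.
\end{equation}

Run the accelerated gradient method with constant momentum on $f$, starting from $z$. Put
$\nu=1-\sqrt{\mu/L}$. If the gradients have errors $e_1,e_2,\dots$, then Proposition~4 of
\citet{schmidt2011} states that
\[
\sqrt{f(\lambda_k)-f(\lambda_\mu)}\le\nu^{k/2}\sqrt{2\bigl(f(z)-f(\lambda_\mu)\bigr)}
+\sqrt{\frac2\mu}\,\sum_{l=1}^k\nu^{(k-l)/2}\|e_l\|_* .
\]
Call a quantity polynomial if it is polynomially bounded in $d$, $1/\alpha$, $1/b_{\min}$, $1/\mu$, the
inverse target and the value of $W$ at $z$. By \eqref{eq:zeta}, $\|\nabla f(z)\|_*\le e^\Lambda$, so the
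initial gap is polynomial. With inverse-polynomial errors, $\widetilde O(\mu^{-1/2})$ iterations therefore
reach any prescribed inverse-polynomial accuracy, in value and in distance to $\lambda_\mu$.

The same bound keeps all iterates and extrapolated points within polynomial distance of $z$. Hence $W$
stays polynomial, $\Lambda$ stays logarithmic, and Theorem~\ref{thm:eval} supplies each gradient in
polylogarithmically many passes.

Apply Lemma~\ref{lem:cool} at the last iterate. An error $\xi$ in the temperatures moves $\widehat\lambda$
by at most $\Lambda\xi$ in $\ell_\infty$ and changes each response by a factor at most $e^{\Lambda\xi}$.
Since $\|x(\widehat\lambda)\|_1\le e^\Lambda$, an inverse-polynomial $\xi$ is harmless.

By \eqref{eq:reg}, the residual target is met once $\mu$ is smaller than
$\min\{1,\max\{\eps_{\rm p}/r,\ \eps_{\rm p}^2/\bar\Delta\}\}$ by a polylogarithmic factor. The gap target is
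met once $\mu$ is smaller than $\min\{1,\eps/r^2\}$ by such a factor. These choices are consistent because
$\Lambda$ depends only logarithmically on $1/\mu$. Restoring $\gamma$ replaces $r$, $\bar\Delta$ and $\eps$ by
$r/\gamma$, $\bar\Delta/\gamma$ and $\eps/\gamma$, which gives the stated bounds. \qed

\end{document}
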